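# Robust Pure Exploration in Linear Bandits without Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Alieva, Cutkosky and Das (2021) on fixed-budget best-arm identification in misspecified linear bandits. Their argument solves a convex design problem in every round and rounds the solution by matrix regret minimization. We observe that the geometric parameter in their bound is never smaller than the dimension minus one. As a result, one design computed by an elementary exchange procedure is good enough for all rounds. We obtain the same error bound with the same constants, in polynomial time, and without knowing the noise or misspecification level. The budget requirement drops from $T>45d\log_2 n$ to $T\ge 4d\log_2 n$.

## 1. Introduction

An experimenter often has to choose among more options than can be tested. Known features help, because a trial of one option then carries information about the others. However, a model built on those features is rarely exact, so the final choice should survive errors in the model as well as noise in the trials.

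The *misspecified linear bandit* describes this situation: there are $n$ arms in $\mathbb R^d$, mean rewards are close to a linear function of the arm, and the best arm must be named after $T$ pulls. Theorem 1 of (Alieva et al., 2021) shows that an efficient algorithm, `LinearExploration`, errs with probability at most

$$3\log_2(n)\exp\left(-\frac{T}{16\log_2(n)\tilde H_2\sigma^2}\right). \tag{1}$$

Here $\sigma$ is the noise level, and $\tilde H_2$ depends on the reward gaps, the misspecification, and a geometric parameter $\tilde d$.

The difficulty lies in choosing an integer number of pulls for each arm when a round may contain only $O(d)$ pulls. The original proof delegates this to the method of (Allen-Zhu et al., 2017a;b), called `OptDesign`. That method solves a convex relaxation by mirror descent and rounds it using a regret bound for matrix online learning. The proof must also check that its objective meets the method's hypotheses, and it bounds $\tilde d$ using the equivalence theorem of (Kiefer & Wolfowitz, 1960).

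None of these steps is needed. A trace computation gives $\tilde d\ge d-1$, so it suffices to find a design whose variance is small compared with $d$, and a determinant argument provides one. We therefore replace the call to `OptDesign` by a short exchange loop and leave the rest of the algorithm unchanged. The analysis also covers the original subroutine, given its stated approximation guarantee. Beyond basic linear algebra, our proof uses only Markov's inequality and the subgaussian tail bound.

Several other analyses of fixed-budget linear bandits build on the sequential halving method of (Karnin et al., 2013). The bound of (Azizi et al., 2022) assumes a correct model and involves only the smallest gap, and their allocation again uses the rounding of Allen-Zhu et al. For a correct model, (Yang & Tan, 2022) improve $\log n$ to $\log d$ in the exponent. They round a Kiefer–Wolfowitz design upward, which sets aside $\min(n,d(d+1)/2)$ pulls in the first round. Neither result gives (1) under misspecification with $O(d)$ pulls per round. Regret-based rounding also remains in use in recent work such as (Maiti et al., 2026).

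Most of our ingredients are known. The exchange method is due to (Fedorov, 1972) and was analyzed by (Madan et al., 2019). Our Lemma 6 is a variant of Lemmas 3.1 and 3.4 of (Bhaskara et al., 2023), who use it to construct the volumetric spanners of (Hazan & Karnin, 2016). Its greedy initialization follows (Kumar & Yıldırım, 2005; Çivril & Magdon-Ismail, 2009). Lemmas 3 and 4 follow (Alieva et al., 2021) and (Karnin et al., 2013), with the bias bounded by Cauchy–Schwarz as in (Lattimore et al., 2020). Our contribution is Proposition 2 and the observation that it lets these elementary pieces prove the whole theorem. We prove each piece in full.

Section 2 fixes notation. Section 3 gives the algorithm and derives the theorem from one variance bound, which Section 4 proves. Section 5 concludes.

## 2. Problem Statement

The player knows a set $\mathcal A=\{x_1,\dots,x_n\}$ of $n\ge2$ arms spanning $\mathbb R^d$. Arm $x_i$ has mean reward $y_i=\langle\theta,x_i\rangle+\gamma_i$, and we put $\gamma_{\max}=\max_i|\gamma_i|$. Pulling $x_i$ reveals $y_i+\zeta$, where $\zeta$ is independent of the past and $\mathbb E e^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The player does not know $\theta$, $\gamma$ or $\sigma$.

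For the analysis, index the arms so that $y_1>y_2\ge\dots\ge y_n$, and write $\Delta_i=y_1-y_i$. Let $N=T/\log_2n$. As in (Alieva et al., 2021), $n$ and $N$ are powers of two. We do not need their assumptions that $d$ is a power of two and that $\|x_i\|\le1$.

For a positive semidefinite matrix $V$ with pseudoinverse $V^+$, let $\|u\|^2_{V^\ddagger}$ equal $u^\top V^+u$ if $u$ is in the range of $V$, and $\infty$ otherwise. For a multiset of arms $\mathcal Z$, a probability distribution $\pi$ on $\mathcal A$, and a set $S\subseteq\mathcal A$, define

$$V_{\mathcal Z}=\sum_{z\in\mathcal Z}zz^\top,\qquad \Sigma_\pi=\mathbb E_{x\sim\pi}[xx^\top],\qquad f_S(V)=\max_{x,x'\in S}\|x-x'\|^2_{V^\ddagger}.$$

The quantities in the error bound are

$$\tilde d=\inf_{v\in\mathbb R^d}\inf_\pi\max_{x\in\mathcal A}\|x-v\|^2_{\Sigma_\pi^\ddagger},\qquad h_i=\min\left(\tfrac74\tilde d,\ i\right),$$

$$D_i=\max\left(\Delta_i-(2+2\sqrt{2h_i})\gamma_{\max},\ 0\right),\qquad \tilde H_2=\max_{1<i\le n}\frac{h_i}{D_i^2}.$$

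If some $D_i$ with $i>1$ is zero, then $\tilde H_2=\infty$ and (1) is trivial, so we assume these are all positive. The triangle inequality through $v$ gives

$$\inf_\pi f_S(\Sigma_\pi)\le4\tilde d. \tag{2}$$

Two details differ from the definitions printed in (Alieva et al., 2021). First, their $h_i$ has $3i$ in place of $i$ when $i>N/4$. Since $\tilde H_2$ is nondecreasing in each $h_i$, our statement implies theirs.

Second, their formula for $\tilde d$ gives $\pi$ total mass $N$, which would divide $\tilde d$ by $N$. This is a normalization slip: their variance bound (their Theorem 5) already has a separate factor $1/N$, and no algorithm achieves (1) under the literal reading. To see this, take arms $e_1,e_2$, standard Gaussian noise, $\gamma=0$ and $\theta\in\{e_1,e_2\}$. Then (1) would be at most $3e^{-T^2/56}$. But the two laws of the observations have KL divergence at most $T/2$, so the Bretagnolle–Huber inequality forces error at least $\frac14e^{-T/2}$ on one of the two instances.

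## 3. Algorithm

Algorithm 1 is that of (Alieva et al., 2021). Each round spends at most $N$ pulls, fits a linear model to those pulls, and discards half of the candidates. Algorithm 2 differs from theirs in its first line, where `Exchange` (Section 4) replaces `OptDesign`. That line does not depend on $S$, so it need only be run once.

**Algorithm 1** `LinearExploration`

1. Set $S_0=\mathcal A$.
2. For $m=0,\dots,\log_2n-1$:
   - Pull the arms $z_1,\dots,z_k$ of $\mathcal Z=$ `GetArms`$(S_m,N,\mathcal A)$, observing $\hat y_1,\dots,\hat y_k$.
   - Compute the minimum-norm least squares estimate $\hat\theta_m=V_{\mathcal Z}^+\sum_t\hat y_tz_t$.
   - Let $S_{m+1}$ be the half of $S_m$ with the highest scores $\langle\hat\theta_m,x\rangle$, breaking ties arbitrarily.
3. Return the remaining arm.

**Algorithm 2** `GetArms`$(S,N,\mathcal A)$

1. Set $\hat{\mathcal Z}=$ `Exchange`$(N,\mathcal A)$.
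2. If $N\le|S|$, return $\hat{\mathcal Z}$.
3. Otherwise let $\tilde{\mathcal Z}$ contain $N/|S|$ copies of each arm in $S$. Return a $\mathcal Z\in\{\hat{\mathcal Z},\tilde{\mathcal Z}\}$ minimizing $f_S(V_{\mathcal Z})$.

**Theorem 1.** *Suppose $T\ge4d\log_2n$. Then `LinearExploration` uses at most $T$ pulls and $\mathrm{poly}(n,d,T)$ arithmetic operations, and the probability that its output is not $x_1$ is at most*

$$3\log_2(n)\exp\left(-\frac{T}{16\log_2(n)\tilde H_2\sigma^2}\right).$$

*The bounds on pulls and on error also hold if line 1 of `GetArms` is replaced by any rule that returns at most $N$ arms satisfying*

$$Nf_S(V_{\hat{\mathcal Z}})\le\min(14\tilde d,\ 2N). \tag{3}$$

The following fact is the reason (3) can be met without optimizing $f_S$.

**Proposition 2.** $\tilde d\ge d-1$.

*Proof.* Fix $v$ and $\pi$ for which the maximum in the definition of $\tilde d$ is finite, and write $\Sigma=\Sigma_\pi$. The range of $\Sigma$ contains $x-v$ for every arm $x$, and it contains the support of $\pi$. Hence it contains $v$, and therefore every arm, so $\Sigma$ is invertible. Let $P$ be the orthogonal projection onto $(\Sigma^{-1/2}v)^\perp$. Then

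$$\max_{x\in\mathcal A}\|\Sigma^{-1/2}(x-v)\|^2\ \ge\ \mathbb E_{x\sim\pi}\|P\Sigma^{-1/2}x\|^2=\operatorname{tr}P\ \ge\ d-1.\qquad\square$$

This is the averaging argument from the easy half of the Kiefer–Wolfowitz theorem, with one direction projected out. Since (Alieva et al., 2021) show $\tilde d\le d$, the arrangement of the arms changes $\tilde d$ by at most one. This agrees with the remark in (Yang & Tan, 2022) that, for a correct model, $\tilde H_2$ has the same order as $\max_{1<i\le d}i/\Delta_i^2$.

The error analysis needs only one property of `GetArms`, proved in Theorem 5 below. Its output $\mathcal Z$ satisfies

$$|\mathcal Z|\le N,\qquad Nf_S(V_{\mathcal Z})\le\min(14\tilde d,\ 2|S|). \tag{4}$$

In the next two lemmas, we condition on everything before the pulls of round $m$ and suppose that $x_1\in S_m$. Put $s=|S_m|$ and $p=\exp(-N/(16\tilde H_2\sigma^2))$.

**Lemma 3.** *If $x_i\in S_m$ and $i>\lceil s/4\rceil$, then $\mathbb P[\langle\hat\theta_m,x_i\rangle\ge\langle\hat\theta_m,x_1\rangle]\le p$.*

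*Proof.* Let $u=x_i-x_1$ and $w_t=u^\top V_{\mathcal Z}^+z_t$. By (4), $u$ lies in the range of $V_{\mathcal Z}$, so

$$\sum_tw_tz_t=u,\qquad \|w\|_2^2=u^\top V_{\mathcal Z}^+u\le\frac{\min(14\tilde d,\,8i)}{N}=\frac{8h_i}{N}.$$

Cauchy–Schwarz then gives $\|w\|_1\le\sqrt N\|w\|_2\le2\sqrt{2h_i}$. Write $\hat y_t=\langle\theta,z_t\rangle+\gamma(z_t)+\zeta_t$, where $\gamma(z_t)$ is the misspecification of arm $z_t$. Since $\langle\theta,u\rangle=-\Delta_i+\gamma_1-\gamma_i$,

$$\langle\hat\theta_m,u\rangle=\sum_tw_t\hat y_t=\langle\theta,u\rangle+\sum_tw_t\gamma(z_t)+\sum_tw_t\zeta_t\ \le\ -D_i+\sum_tw_t\zeta_t.$$

The last sum is $\sigma\|w\|_2$-subgaussian. It is therefore at least $D_i$ with probability at most

$$\exp\left(-\frac{D_i^2}{2\sigma^2\|w\|_2^2}\right)\le\exp\left(-\frac{ND_i^2}{16h_i\sigma^2}\right)\le p.\qquad\square$$

**Lemma 4.** $\mathbb P[x_1\notin S_{m+1}]\le3p$.

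*Proof.* Obtain $B$ from $S_m$ by deleting the $\lceil s/4\rceil$ arms of smallest index, one of which is $x_1$. Then $|B|\le3s/4$, and Lemma 3 applies to every arm of $B$. Thus the number $K$ of arms in $B$ scoring at least as high as $x_1$ has $\mathbb EK\le3sp/4$.

If $x_1$ is discarded, all $s/2$ survivors score at least as high as $x_1$. At most $\lceil s/4\rceil-1<s/4$ of them lie outside $B$, so $K\ge s/4$. By Markov's inequality, this has probability at most $3p$. $\square$

*Proof of Theorem 1.* There are $\log_2n$ rounds of at most $N$ pulls each. Summing Lemma 4 over the round in which $x_1$ is discarded bounds the error by $3p\log_2n$. Lemma 6 below bounds the number of steps of `Exchange`. Each such step, and each round of Algorithm 1, takes polynomially many arithmetic operations. $\square$

## 4. Analysis of `GetArms`

It remains to prove (4). The procedure below maintains a multiset of exactly $N$ arms, so there is never a fractional solution to round.

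**Algorithm 3** `Exchange`$(N,\mathcal A)$

1. For $k=1,\dots,d$, let $b_k$ be an arm farthest from $\operatorname{span}(b_1,\dots,b_{k-1})$.
2. Let $\mathcal Z$ consist of $b_1,\dots,b_d$ and $N-d$ further copies of $b_1$.
3. While some $x\in\mathcal A$ has $x^\top V_{\mathcal Z}^{-1}x>\frac{7d}{4N}$, choose $z\in\mathcal Z$ minimizing $z^\top V_{\mathcal Z}^{-1}z$ and replace one copy of $z$ by $x$.
4. Return $\mathcal Z$.

**Theorem 5.** *If $N\ge4d$, the output of `Exchange` satisfies (3) for every nonempty $S\subseteq\mathcal A$. Whenever $|S|$ is a power of two and line 1 of `GetArms` produces at most $N$ arms satisfying (3), the output of `GetArms` satisfies (4).*

We first check that the loop stops.

**Lemma 6.** *If $N\ge4d$, then $V_{\mathcal Z}$ is invertible throughout `Exchange`, and at most $5N\ln N$ replacements occur.*

*Proof.* Let $r_k>0$ be the distance attained by $b_k$ in line 1, and use the orthonormal coordinates obtained from $b_1,\dots,b_d$ by Gram–Schmidt. The matrix with columns $b_k$ is triangular with diagonal entries $r_k$, so initially $\det V_{\mathcal Z}\ge\prod_kr_k^2$. By the choice of $b_k$, the $k$th coordinate of every arm has absolute value at most $r_k$. Hadamard's inequality therefore gives, at all times,

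$$\det V_{\mathcal Z}\le\prod_k(V_{\mathcal Z})_{kk}\le N^d\prod_kr_k^2.$$

So $\ln\det V_{\mathcal Z}$ can exceed its initial value by at most $d\ln N$.

Now consider one replacement, starting from an invertible $V=V_{\mathcal Z}$, and put $a=d/N\le1/4$. The $N$ values $z^\top V^{-1}z$ for $z\in\mathcal Z$ sum to $\operatorname{tr}(V^{-1}V)=d$, so the removed arm has $z^\top V^{-1}z\le a$. Let $W=V+xx^\top\succeq V$. Two uses of the matrix determinant lemma give

$$\frac{\det(W-zz^\top)}{\det V}=(1+x^\top V^{-1}x)(1-z^\top W^{-1}z)\ge\left(1+\frac{7a}{4}\right)(1-a)\ge1+\frac a4\ge e^{a/5}.$$

Each replacement thus preserves invertibility and raises $\ln\det V_{\mathcal Z}$ by at least $d/(5N)$. $\square$

*Proof of Theorem 5.* Let $\hat{\mathcal Z}$ be the output of `Exchange`. The stopping rule and the triangle inequality give

$$Nf_S(V_{\hat{\mathcal Z}})\le4N\max_{x\in\mathcal A}x^\top V_{\hat{\mathcal Z}}^{-1}x\le7d\le2N.$$

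If $d\ge2$, Proposition 2 gives $7d\le14(d-1)\le14\tilde d$. If $d=1$, no replacement occurs and $\hat{\mathcal Z}$ is $N$ copies of the longest arm $b_1$. In that case $\Sigma_\pi\le b_1^2$ for every $\pi$, so (2) gives $Nf_S(V_{\hat{\mathcal Z}})=f_S(b_1^2)\le4\tilde d$. This proves (3).

If $N\le|S|$, then (4) is immediate from (3). Otherwise it suffices to show that $V=V_{\tilde{\mathcal Z}}$ satisfies $Nf_S(V)\le2|S|$. For distinct $x,x'\in S$, the vector $u=x-x'$ is in the range of $V$. With $q=V^+u$,

$$u^\top V^+u=q^\top Vq\ge\frac N{|S|}\left(\langle q,x\rangle^2+\langle q,x'\rangle^2\right)\ge\frac N{2|S|}\langle q,u\rangle^2=\frac N{2|S|}(u^\top V^+u)^2.$$

Hence $u^\top V^+u\le2|S|/N$. $\square$

This completes the proof of Theorem 1.

**Remark (the original subroutine).** For $N\ge45d$, the stated guarantee of `OptDesign` is that it returns at most $N$ arms whose objective is within a factor $7/2$ of the fractional optimum (Allen-Zhu et al., 2017b, Theorem 2.1 and the paragraph after it, with $\varepsilon=1/3$). Any subroutine with this guarantee satisfies (3). Indeed, (2) gives

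$$Nf_S(V_{\hat{\mathcal Z}})\le\tfrac72\inf_\pi f_S(\Sigma_\pi)\le14\tilde d.$$

Taking $v=0$ and $\pi$ equal to the empirical distribution of the output of `Exchange` shows that $\tilde d\le7d/4$, so also $14\tilde d\le2N$. The last part of Theorem 1 therefore covers the algorithm with its original subroutine, given that guarantee. We do not reprove the guarantee, and nothing outside this remark uses it. One may also run both subroutines and keep the design with smaller $f_S$, in which case (3) holds whatever the accuracy of `OptDesign`.

## 5. Conclusion

The guarantee of (Alieva et al., 2021) follows from a trace inequality, a determinant that grows at each exchange, and the usual halving argument. It needs no convex relaxation, rounding theorem or equivalence theorem, and $4d$ pulls per round suffice. Because `Exchange` achieves $7d$ in place of $14\tilde d$, the same proof also gives (1) with $h_i=\min(7d/8,\,i)$. Fitting the design to the surviving arms may still help on particular instances, but Proposition 2 shows that a bound expressed through $\tilde d$ does not capture that benefit.
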